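\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{The Exact Smoothness of the Latent Density\\ of a ReLU Encoder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for latent diffusion models depend on the H\"older index of the density of the encoded data. This index is assumed, although the encoder is only piecewise linear. We determine it. For almost every parameter of a fully connected ReLU or leaky ReLU encoder of any depth, and every smooth positive data density, the index is exactly $w-k$. Here $k$ is the latent dimension and $w$ is an effective width that is read off from the activation patterns. The proof rests on a product formula for the first jump of the latent density. For data of Sobolev smoothness $s$ in $\R^d$, including singular distributions, the sharp index is $\min\{w-k,\ s+d/2-k\}$. Thus lossy compression creates smoothness, up to a ceiling set by the network. We also find the minimax rate for estimating the latent density of a randomly perturbed encoder, which improves as $d$ grows. In contrast, a generic lossless encoder of a $k$-dimensional manifold has a continuous latent density only if it is affine on the data.

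\vspace{0.5cm}\noindent{\bf KEY WORDS}: Latent diffusion models, Encoder-decoder, ReLU networks, H\"older smoothness, Projection theorems.
\end{abstract}

\section{Introduction}
Latent diffusion models \cite{rombach} compress data with a pre-trained encoder $E:\R^d\to\R^k$ and then learn the distribution of the codes. If the data have law $p$, the statistical target is therefore $q=E_\#p$. For a target with a $\beta$-smooth density, score matching attains the rate $n^{-\beta/(k+2\beta)}$ in total variation, up to logarithms and under further regularity conditions \cite{oko}.

Jiao, Kang, Lin, Liu and Zuo \cite{jiao} analyze a whole pipeline of this kind, with a Schr\"odinger bridge in the latent space. Their encoder is a trained ReLU network. Their Assumption 4.4 asks that the density of the data \emph{after passing through this network} be $\beta$-H\"older, and this $\beta$ is the exponent in their rate. The assumption involves the network as much as the data. The Jacobian of a ReLU network jumps between linear regions, which suggests a discontinuous latent density. However, the latent density is an integral over the fibers of the encoder, and integration smooths. This leads to the following question:

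\medskip
{\it How smooth is the latent density of a ReLU encoder, and how does the answer depend on the network and on the data?}
\medskip

A simple example shows both effects. Let $E(x)=\sum_{i=1}^d\big(x_i+(x_i)_+\big)$ and let $p$ be standard Gaussian. Then $q$ is a convolution of $d$ densities with one jump each, and it has exactly $d-1$ bounded derivatives. In a deep network the kinks are bent by earlier layers, inactive neurons lower the rank, and many linear regions contribute to one singularity with opposite signs. We show that an exact answer is still available.

The contributions of this paper are the following.
\begin{itemize}
\item For generic parameters and smooth data, the H\"older index of $q$ is exactly $w-k$, where $w$ is the effective width of Definition \ref{def:width}. The main step is an explicit formula for the first jump of $q$, which shows that its many contributions do not cancel. For example, a leaky ReLU encoder with decreasing widths $d\ge n_1\ge\dots\ge n_L\ge k$ maps Gaussian data to a density of index exactly $n_L-k$.
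\item For data in the Sobolev space $H^s$, we find the sharp H\"older and Sobolev indices of $q$. A compactly supported data density that is merely square integrable yields every H\"older index below $\min\{w-k,\ d/2-k\}$. For a randomly perturbed encoder, the minimax squared $L^2$ risk for $q$ has order $n^{-1+k/(2s+d)}$.
\item If the data lie on a $k$-dimensional manifold and are reconstructed exactly, then a generic encoder that is not affine on the data violates the H\"older assumption for every $\beta>0$.
\end{itemize}

\subsection{Related work}
Minimax theory for generative models postulates smoothness of a density, either in the ambient space \cite{oko} or in smooth charts of a manifold \cite{tang}. Recent work studies the reuse of a latent space under distribution shift \cite{yu}, and compares ambient with latent smoothing \cite{lee}. For ReLU networks, the pushforward density has been written as a sum over linear regions \cite{bal}. We know of no earlier determination of its smoothness.

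The image of Lebesgue measure on one polyhedron under one linear map is a polyhedral spline. De Boor and H\"ollig \cite{dbh} differentiate such splines by Stokes' theorem, and Lemma \ref{lem:reg} is their argument with a smooth weight. Jump formulas involving products of reciprocal weights are familiar for Duistermaat--Heckman measures \cite{gls}. Here the linear map changes from region to region, and the task is to add the resulting signed terms.

The polyhedral complex of a ReLU network and its generic transversality are studied in \cite{gl,masden}. Property (G1) and Lemma \ref{lem:local} below are versions of facts from that literature. Our multipliers are a vector-valued form of those in the optimality conditions of Griewank and Walther \cite{gw} for piecewise smooth functions. Counts of active neurons also govern injectivity \cite{puth}, and the threshold in Corollary \ref{cor:arch}(b) comes from the counting argument of Cover \cite{cover}.

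Almost every \emph{linear} projection from $\R^d$ to $\R^k$ gains $(d-k)/2$ Sobolev derivatives. This belongs to the projection theory of Marstrand, Kaufman, Falconer and Mattila; see \cite{ps,mattila}. Applying it separately to each linear region cannot give more than $(d-k+1)/2$ derivatives, because cutting a density along a hyperplane leaves less than half a derivative. Our Sobolev bound reaches $d-k+\frac12$ when $w=d$, and it also covers networks with narrow layers.

\subsection{Notations}
Throughout, $1\le k\le d$; the latent dimension $k$ is called $d^*$ in \cite{jiao}. We write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$, $e_\eta(x)=e^{i\eta\cdot x}$ and $\widehat f(\eta)=\int e_{-\eta}\dd f$. Measures are identified with their densities, and integrals over polyhedra use Lebesgue measure on the affine hull. The norm of $H^s$ is given by $\|f\|_{H^s}^2=\int\langle\eta\rangle^{2s}|\widehat f(\eta)|^2\dd\eta$. For $\beta=j+\gamma$ with $j\ge0$ an integer and $0<\gamma\le1$, the space $\Hol^\beta$ consists of the functions with bounded derivatives up to order $j$ whose $j$th derivatives are $\gamma$-H\"older. Constants in $\lesssim$ may depend on the network, the indices and fixed cutoff functions.

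\subsection{Outlines}
Section \ref{sec:prel} defines the networks and their faces. Section \ref{sec:method} introduces the quantities that control the latent density. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:con}. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\begin{definition}[Encoder]
Fix $0\le\alpha<1$ and put $\varrho(u)=\max\{u,\alpha u\}$. This is the ReLU if $\alpha=0$ and a leaky ReLU otherwise. Let $V_0,\dots,V_{L+1}$ be layers of sizes $n_0=d,n_1,\dots,n_L,n_{L+1}=k$, and let $V=V_1\cup\dots\cup V_L$ be the set of hidden neurons. Put $h_v(x)=x_v$ for $v\in V_0$, and
\begin{equation}\label{eq:net}
u_v=b_v+\sum_{v'\in V_{\ell-1}}W_{vv'}h_{v'}\quad(v\in V_\ell,\ \ell\ge1),\qquad h_v=\varrho(u_v)\quad(v\in V).
\end{equation}
The encoder with parameter $\theta=(W,b)$ is $E=E_\theta=(u_v)_{v\in V_{L+1}}$. ``Almost every $\theta$'' refers to Lebesgue measure.
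\end{definition}

\begin{definition}[Faces]
For a pattern $\sigma\in\{+,-,0\}^V$, put
\[
F_\sigma=\{x:\sgn u_v(x)=\sigma_v\text{ for all }v\in V\},\qquad Z=Z_\sigma=\{v:\sigma_v=0\}.
\]
The nonempty sets $F_\sigma$ are the faces of $E$. Let $\lambda_v=1,\alpha,0$ according as $\sigma_v=+,-,0$. The linearized network is obtained by replacing $h_v=\varrho(u_v)$ with $h_v=\lambda_vu_v$. Its pre-activations are denoted by $g_v$ and its output by $E^\sigma$. These are affine in $x$.
\end{definition}

Induction on the layers gives $F_\sigma=\{x:\sgn g_v(x)=\sigma_v\text{ for all }v\in V\}$. Hence a face is a convex polyhedron that is relatively open in $\{g_Z=0\}$, where $g_Z=(g_v)_{v\in Z}$. On its closure we have $u_v=g_v$ and $E=E^\sigma$, and its relatively open facets are again faces.

We fix a nonempty open convex set $\Omega\subset\R^d$, such as $(-1,1)^d$ or $\R^d$. Let $\Sch(\Omega)$ be the space of Schwartz functions on $\R^d$ that vanish outside $\Omega$. By convexity, all their derivatives also vanish outside $\Omega$.

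\section{Method}\label{sec:method}
We locate the singularities of $q$ geometrically, and then compute them by back-propagation.

\subsection{Critical Faces and Effective Width}
\begin{definition}[Critical codimension]
A face $F$ is \emph{critical} if the affine map $E|_F$ has rank less than $k$. Let $c=c(\theta,\Omega)$ be the smallest codimension of a critical face that meets $\Omega$, with $c=\infty$ if there is none. A critical face of codimension $c$ that meets $\Omega$ is \emph{leading}.
\end{definition}

The number $c$ will be computed by counting neurons. Put $a_0(x)=d$. For $1\le\ell\le L$, let $a_\ell(x)$ be the number of $v\in V_\ell$ with $h_v(x)\ne0$. Let $z_{>\ell}(x)$ be the number of hidden neurons after layer $\ell$ with $u_v(x)=0$.

\begin{definition}[Effective width]\label{def:width}
A layer $\ell\in\{0,\dots,L\}$ is a \emph{bottleneck at $x$} if
\[
a_\ell(x)<k+z_{>\ell}(x).
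\]
Its width at $x$ is $a_\ell(x)$ if $\alpha=0$, and $n_\ell$ if $\alpha>0$. The \emph{effective width} $w=w(\theta,\Omega)$ is the smallest width of a bottleneck at a point of $\Omega$, with $w=\infty$ if there is none.
\end{definition}

A bottleneck has too few active neurons to move the $k$ outputs freely while holding the later vanishing neurons at zero. If $d-k+1$ neurons vanish at a common point of $\Omega$, then the input layer is a bottleneck there and $w\le d$.

\subsection{Multipliers}
For a vector $\pi$ indexed by $V\cup V_{L+1}$, put
\[
\xi=\pi|_{V_{L+1}}\in\R^k,\qquad \omega_v=\sum_{v'\in V_{\ell+1}}W_{v'v}\pi_{v'}\quad(v\in V_\ell,\ 0\le\ell\le L).
\]
Multiplying the first equation of \eqref{eq:net} by $\pi_v$ and summing gives
\begin{equation}\label{eq:adj}
\xi\cdot E(x)=\pi\cdot b+\sum_{v\in V_0}\omega_vx_v+\sum_{v\in V}\big(\omega_vh_v(x)-\pi_vu_v(x)\big).
\end{equation}
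We call $\pi$ a \emph{multiplier} of $\sigma$ if
\[
\omega_v=0\quad(v\in V_0),\qquad \pi_v=\lambda_v\omega_v\quad(v\in V\setminus Z).
\]
The multipliers form a linear space $K_\sigma$. It depends neither on the biases nor on the outgoing weights of the neurons in $Z$. Near a point of $F_\sigma$ the neurons outside $Z$ keep their signs, so for $\pi\in K_\sigma$ identity \eqref{eq:adj} becomes
\begin{equation}\label{eq:sep}
\xi\cdot E(x)=\pi\cdot b+\sum_{v\in Z}\big(\omega_v\varrho(u_v(x))-\pi_vu_v(x)\big).
\end{equation}
At any depth, the encoder in the direction $\xi$ is thus a sum of functions of one variable each, as in the example of the introduction.

\section{Theoretical Analysis}\label{sec:theory}
We treat smooth data, rough data and lossless compression in turn. The exact indices are collected in Section \ref{sec:main}. Throughout, $q=E_\#p$.

\subsection{Smooth Data}
\begin{assumption}[Smooth Data]\label{ass:smooth}
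The data density $p$ belongs to $\Sch(\Omega)$ and is positive on $\Omega$.
\end{assumption}

The first lemma holds for every parameter.

\begin{lemma}[Regularity]\label{lem:reg}
Suppose that $c\ge1$, and let $\phi\in\Sch(\Omega)$. The derivatives of $E_\#\phi$ of order at most $c-1$ are bounded and integrable, and those of order $c$ are finite measures. For $0\le t<c-\frac12$ we have $E_\#\phi\in H^t$. If moreover $\phi$ is supported in a ball of radius $r\le1$ and $|\nabla^j\phi|\le r^{-j}$ for $0\le j\le t+2$, then
\begin{equation}\label{eq:bump}
\|E_\#\phi\|_{H^t}^2\lesssim r^{2d-k-2t}.
\end{equation}
\end{lemma}

Generically $2^c$ linear regions meet along a leading face, and different leading faces can be mapped into the same hyperplane. The next theorem adds up all their contributions.

\begin{theorem}[Jump Formula]\label{thm:jump}
There is a null set $\mathcal N$ of parameters, depending only on the architecture and $\alpha$, with the following property. Let $\theta\notin\mathcal N$, suppose that $1\le c<\infty$, and let $F_\sigma$ be a leading face. Then $K_\sigma$ is spanned by a vector $\pi$ with $|\xi|=1$, and $E(F_\sigma)$ spans the hyperplane $H=\{z:\xi\cdot z=\pi\cdot b\}$. Under Assumption \ref{ass:smooth}, the restriction of the measure $\partial_\xi^cq$ to $H$ is
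\begin{equation}\label{eq:jump}
\Bigg(\prod_{v\in Z}\frac{(1-\alpha)\,\omega_v}{(\omega_v-\pi_v)(\pi_v-\alpha\omega_v)}\Bigg)\sum_F\frac{E_\#(p|_F)}{J_F}.
\end{equation}
The sum is over the leading faces $F$ with $E(F)\subset H$. Here $p|_F$ is the measure on $F$ with density $p$, and $J_F>0$ is the square root of the Gram determinant of the gradients of $g_Z$ for the pattern of $F$. Every factor in the product is finite and nonzero. In particular, \eqref{eq:jump} is a nonzero measure.
\end{theorem}

\begin{lemma}[Counting Formula]\label{lem:width}
For $\theta\notin\mathcal N$ we have $c=(w-k+1)_+$.
\end{lemma}

\subsection{Rough Data}
\begin{assumption}[Rough Data]\label{ass:rough}
The data law $p$ is a probability measure with compact support in $\Omega$, and $p\in H^s$ for some $s\in\R$.
\end{assumption}

Negative values of $s$ allow singular data. If $p(B(x,r))\lesssim r^m$ for all balls, then $p\in H^s$ for every $s<(m-d)/2$ \cite{mattila}.

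We perturb the input by the random affine map $S(x)=M^{-\top}x+y$. The entries of $M-I$ and $y$ are independent and uniform on $[-\epsilon_0,\epsilon_0]$, where $0<\epsilon_0\le1/(2d)$ is fixed and may be arbitrarily small. The network $E\circ S$ differs from $E$ only in its first layer.

\begin{theorem}[Smoothing by Compression]\label{thm:avg}
Let $\theta$ be any parameter with $c\ge1$, and let $\chi\in C_c^\infty(\Omega)$. For every finite signed measure $f$ on $\R^d$,
\begin{align}
\mathbb E\,\|E_\#(\chi\,S_\#f)\|_{H^t}^2&\lesssim\|f\|^2_{H^{t-(d-k)/2}}&&\text{if }0\le t<c-\tfrac12,\label{eq:avgS}\\
\mathbb E\,\|E_\#(\chi\,S_\#f)\|_{\Hol^\beta}&\lesssim\|f\|_{H^s}&&\text{if }0<\beta\le c-1\text{ and }\beta<s+\tfrac d2-k.\label{eq:avgH}
\end{align}
\end{theorem}

This gain has a statistical counterpart. Let $\mathcal P_s$ be the set of probability densities that are supported in a fixed closed ball in $\Omega$ and satisfy $\|p\|_{H^s}\le R$.

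\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $s\ge0$ and let $\theta$ be any parameter with $c\ge1$. Let $R$ be large enough and $\epsilon_0$ small enough. Suppose that we observe $S$ and an independent i.i.d. sample of size $n$ from $p$. Then
\[
\inf_{\widehat q}\ \sup_{p\in\mathcal P_s}\ \mathbb E\,\|\widehat q-(E\circ S)_\#p\|_{L^2}^2\asymp n^{-1+\frac{k}{2s+d}},
\]
where the expectation is over both $S$ and the sample.
\end{theorem}

\begin{remark}
This is the classical rate in dimension $k$ for smoothness $s+(d-k)/2$. It is polynomial even for $s=0$, and its exponent approaches the parametric one as $d$ grows. The perturbation matters: for a fixed coordinate projection, product densities force the rate $n^{-2s/(2s+k)}$. The optimal estimator below smooths the sample before encoding it, which is why $c$ does not enter the exponent.
\end{remark}

\subsection{Lossless Compression}
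\begin{assumption}[Manifold Data]\label{ass:man}
The law $p$ has a continuous positive density on a connected smooth $k$-dimensional submanifold $\mathcal M\subset\R^d$ without boundary, which need not be closed.
\end{assumption}

\begin{theorem}[Lossless Encoders]\label{thm:lossless}
Under Assumption \ref{ass:man}, almost every $\theta$ has the following property. If $E$ is injective on $\mathcal M$ and $q$ has a density that is continuous on $E(\mathcal M)$, then $\mathcal M$ lies in a single face. In particular, $E$ is affine on $\mathcal M$.
\end{theorem}

\subsection{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $w=w(\theta,\Omega)$. The following statements hold simultaneously for all $\beta>0$ and $t\ge0$.
\begin{enumerate}
\item[(i)] Let $\theta\notin\mathcal N$ and let $p$ satisfy Assumption \ref{ass:smooth}. If $w<k$, then $q$ has no density. If $w\ge k$, then $q$ has a bounded density, and
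\[
q\in\Hol^\beta\iff\beta\le w-k,\qquad\qquad q\in H^t\iff t<w-k+\tfrac12.
\]
\item[(ii)] Let $p$ satisfy Assumption \ref{ass:rough}. For almost every $\theta$,
\begin{align*}
q\in\Hol^\beta&\quad\text{if }\ \beta\le w-k\ \text{ and }\ \beta<s+\tfrac d2-k,\\
q\in H^t&\quad\text{if }\ t<w-k+\tfrac12\ \text{ and }\ t\le s+\tfrac{d-k}2.
\end{align*}
\item[(iii)] For $s>-d/2$ and $\epsilon>0$, some $p$ satisfying Assumption \ref{ass:rough} has, for almost every $\theta$,
\begin{align*}
q\notin\Hol^\beta&\quad\text{if }\ s+\tfrac d2-k+\epsilon<\beta\le w-k,\\
q\notin H^t&\quad\text{if }\ s+\tfrac{d-k}2+\epsilon\le t<w-k+\tfrac12.
\end{align*}
\end{enumerate}
\end{theorem}

Parts (i) and (iii) show that none of the four thresholds in (ii) can be raised. For common architectures the index is explicit.

\begin{corollary}\label{cor:arch}
Let $\Omega=\R^d$ and let $p$ satisfy Assumption \ref{ass:smooth}. In (b) and (c), let $\alpha=0$ and let all parameters be independent standard Gaussians.
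\begin{enumerate}
\item[(a)] Suppose that $d\ge n_1\ge\dots\ge n_L\ge k$. For almost every $\theta$, the H\"older index of $q$ is $n_L-k$ if $\alpha>0$, while $q$ has an atom if $\alpha=0$.
\item[(b)] Let $L=1$, $d\to\infty$, $k=o(d)$ and $n_1/d\to\rho\in(0,\infty)$. With probability tending to one, $q$ has an atom if $\rho<2$, and it has H\"older index $d-k$ if $\rho>2$.
\item[(c)] Let $n_L\to\infty$ with all other widths fixed. With probability tending to one, $w=\min_x\min_{0\le\ell<L}a_\ell(x)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorems \ref{thm:lossless} and \ref{thm:main} apply almost surely to any training procedure whose output has an absolutely continuous law. Adding arbitrarily small Gaussian noise to the trained parameters ensures this. An exact empirical risk minimizer, or a network with enforced zero weights, may be exceptional. Lemma \ref{lem:reg} and Theorems \ref{thm:avg} and \ref{thm:rate} still apply to such networks.
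\end{remark}

\begin{remark}
For smooth data on an $m$-dimensional affine subspace with $m\ge k$, part (i) applies to the restricted network, with $m$ in place of $d$. Once $m-k+1$ neurons vanish at a common point where the data density is positive, the index is at most $m-k$. Each derivative of the latent density then costs one discarded dimension of the data.
\end{remark}

\section{Conclusion}\label{sec:con}
The smoothness of the latent density of a generic ReLU encoder can be computed. It is created by the dimensions that the encoder discards and is capped by the narrowest bottleneck. For lossless nonlinear encoders of a $k$-dimensional manifold there is no positive index at all.

We have studied smoothness only. The support, lower bound and boundary conditions of \cite{jiao} are separate requirements, and we have not tracked how the H\"older norm depends on the size of the network. The exact index also remains open for sparse and convolutional networks, where a factor $\omega_v$ in \eqref{eq:jump} can vanish identically, and for smooth data on curved manifolds of dimension above $k$, where Theorem \ref{thm:main}(ii) gives a lower bound.

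\section*{Appendix}
\appendix
Section \ref{app:reg} proves the regularity lemma, and Section \ref{app:jump} proves the jump and counting formulas. Sections \ref{app:rough} and \ref{app:lossless} treat rough data and lossless compression. Section \ref{app:main} proves the main result. An auxiliary estimate for oscillatory integrals is in Section \ref{app:aux}.

\section{Regularity}\label{app:reg}
\begin{proof}[Proof of Lemma \ref{lem:reg}]
For a face $F$, write $\mu_F[\phi]=E_\#(\phi|_F)$. This is a finite measure, and it is zero if $F$ misses $\Omega$. The measure $E_\#\phi$ is the sum of $\mu_F[\phi]$ over the open faces.

Let $F$ be noncritical. By Fubini's theorem, $\mu_F[\phi]$ has the bounded density
\begin{equation}\label{eq:fiber}
z\mapsto C_F\int_{F\cap E^{-1}(z)}\phi .
\end{equation}
Given $\zeta\in\R^k$, choose a vector $a$ parallel to $F$ that the linear part of $E|_F$ maps to $\zeta$. Then $(\partial_\zeta\psi)\circ E=\partial_a(\psi\circ E)$ on $F$ for every test function $\psi$. The divergence theorem gives
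\[
\partial_\zeta\mu_F[\phi]=\mu_F[\partial_a\phi]-\sum_{F'}(a\cdot\nu_{F'})\,\mu_{F'}[\phi],
\]
where $F'$ runs over the facets of $F$ and $\nu_{F'}$ is the outer unit normal within $F$.

Every face of codimension below $c$ that meets $\Omega$ is noncritical, so we may iterate. For each derivative $\partial$ of order $j\le c$,
\begin{equation}\label{eq:stokes}
\partial E_\#\phi=\sum_{F\cap\Omega\ne\emptyset,\ \codim F\le j}\mu_F[P_F\phi].
\end{equation}
Here $P_F$ is a homogeneous differential operator of order $j-\codim F$, with constant coefficients that do not depend on $\phi$. This proves the assertions about derivatives.

Let $j$ be the least integer with $t<j+\frac12$, so that $0\le j\le c-1$. Choose $\tau\in(0,\frac12)$ with $t\le j+\tau$. A derivative $f$ of $E_\#\phi$ of order $j$ satisfies
\[
\|f(\cdot+y)-f\|_{L^2}^2\le2\|f\|_\infty\min\{2\|f\|_{L^1},\ |y|\,\|\nabla f\|_{\rm TV}\}.
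\]
Integrating against $|y|^{-k-2\tau}\dd y$ shows that $f\in H^\tau$. Hence $E_\#\phi\in H^t$.

Now let $\phi$ be a bump at scale $r$ as in the statement. Formulas \eqref{eq:fiber} and \eqref{eq:stokes} give
\[
\|\nabla^iE_\#\phi\|_\infty\lesssim r^{d-k-i}\quad(i\le j),\qquad\|\nabla^iE_\#\phi\|_{\rm TV}\lesssim r^{d-i}\quad(i\le j+1).
\]
The same calculation gives \eqref{eq:bump} for the indices $0$ and $j+\tau$. Interpolation gives it for $t$.
\end{proof}

\section{Jump Formula and Effective Width}\label{app:jump}
\subsection{Generic parameters}
The counts $a_\ell$ and $z_{>\ell}$ depend only on the pattern, so they are defined for every $\sigma$.

\begin{lemma}\label{lem:generic}
Outside a null set $\mathcal N$, the following hold for all patterns $\sigma,\sigma'$.
\begin{enumerate}
\item[(G1)] If $F_\sigma\ne\emptyset$, then the gradients $\nabla g_v$, $v\in Z$, are linearly independent.
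\item[(G2)] If $K_\sigma$ is spanned by $\pi$, if $v\in Z\cap V_\ell$, and if $\pi|_{V_{\ell+1}}\ne0$, then $\omega_v\ne0$.
\item[(G3)] If $K_\sigma$ and $K_{\sigma'}$ are spanned by $\pi$ and $\pi'$ with $\xi=\xi'\ne0$ and $\pi\cdot b=\pi'\cdot b$, then $\pi=\pi'$.
\item[(G4)] The affine map $(E^\sigma,g_Z)$ has rank $k+|Z|$ if and only if $a_\ell\ge k+z_{>\ell}$ for all $0\le\ell\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are finitely many patterns. Each exceptional set is semialgebraic, so Fubini's theorem applies to it.

For (G1), fix all parameters except $b_Z=(b_v)_{v\in Z}$. The neurons of $Z$ have output zero in the linearized network, so $g_Z$ is the sum of $b_Z$ and a fixed affine map. If that map is not onto, then $g_Z$ has a zero only for $b_Z$ in a proper affine subspace.

For (G2), fix all parameters except the outgoing weights of $v$. This fixes $K_\sigma$, and $\omega_v$ is a nonzero linear function of those weights.

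For (G3), fix $W$. This fixes the pair $(\pi,\pi')$ up to a common factor. If $\pi\ne\pi'$, then $(\pi-\pi')\cdot b\ne0$ for almost every $b$.

For (G4), the $k$ outputs and the $z_{>\ell}$ functions $g_v$ with $v\in Z$ after layer $\ell$ are affine functions of $a_\ell$ values in layer $\ell$. So the inequalities are necessary. If they hold, we can join $k+|Z|$ distinct inputs to the neurons of $Z\cup V_{L+1}$ by disjoint paths whose intermediate neurons have $\lambda_v\ne0$. Indeed, consecutive layers are fully connected, and exactly $k+z_{>\ell}$ paths must continue beyond layer $\ell$. Weights equal to one on these paths and zero elsewhere give full rank. Hence some maximal minor is a nonzero polynomial in $W$.
\end{proof}

Under (G1), a face has codimension $|Z|$. A vector $\pi$ with $\pi_v=\lambda_v\omega_v$ on $V\setminus Z$ is determined, by backward recursion, by the freely chosen values $\xi$ and $(\pi_v)_{v\in Z}$. For such a vector, \eqref{eq:adj} applied to the linearized network reads
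\[
\xi\cdot E^\sigma(x)+\sum_{v\in Z}\pi_vg_v(x)=\pi\cdot b+\sum_{v\in V_0}\omega_vx_v .
\]
So the multipliers correspond to the linear relations among the gradients of $(E^\sigma,g_Z)$. For every face, (G1) now gives
\begin{equation}\label{eq:dimK}
\dim K_\sigma=k-\rank E|_{F_\sigma},\qquad\text{and}\qquad \xi\ne0\text{ for every nonzero }\pi\in K_\sigma .
\end{equation}

\begin{lemma}\label{lem:local}
Assume (G1) and let $x_0\in F_\sigma$. Near $x_0$ we have $u_Z=\Gamma(g_Z)$, where $\Gamma$ is a measure-preserving homeomorphism of $\R^Z$ whose inverse is linear on each closed orthant. In particular, every pattern obtained from $\sigma$ by changing some zeros to signs occurs arbitrarily close to $x_0$.
\end{lemma}
\begin{proof}
Near $x_0$ the neurons outside $Z$ act linearly. Hence $u_v=g_v+\sum_{v'}\gamma_{vv'}\varrho(u_{v'})$ for some constants $\gamma_{vv'}$, where $v'$ runs over the neurons of $Z$ in layers before that of $v$. This system is triangular with unit diagonal, which gives $\Gamma$. The last claim follows because $g_Z$ is an open map and $\Gamma(0)=0$.
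\end{proof}

\subsection{Proofs of the two formulas}
\begin{proof}[Proof of Theorem \ref{thm:jump}]
\textbf{Step 1: the factors are finite and nonzero.}
Let $v\in Z$. By Lemma \ref{lem:local}, changing $\sigma_v$ to either sign gives a face of codimension $c-1$ that meets $\Omega$. Both faces are noncritical and have $F_\sigma$ as a facet. So $E|_{F_\sigma}$ has rank exactly $k-1$. By \eqref{eq:dimK}, $K_\sigma$ is spanned by a vector $\pi$ with $|\xi|=1$. By \eqref{eq:sep}, $E(F_\sigma)$ lies in $H$, and therefore spans it.

If $\pi_v$ were equal to $\omega_v$ or to $\alpha\omega_v$, then $\pi$ would be a multiplier of one of those two noncritical faces, contrary to \eqref{eq:dimK}. Together with the definition of a multiplier, this shows that
\begin{equation}\label{eq:Z}
Z=\{v\in V:\pi_v\notin\{\omega_v,\alpha\omega_v\}\}.
\end{equation}

Let $v\in Z\cap V_\ell$, and suppose that $\pi$ vanishes on $V_{\ell+1}$. Then $\omega_v=0$, so $\pi_v\ne0$ by \eqref{eq:Z}. Setting $\pi$ to zero on all layers after $\ell$ gives a nonzero multiplier with zero output part, contrary to \eqref{eq:dimK}. Hence $\pi|_{V_{\ell+1}}\ne0$, and (G2) gives $\omega_v\ne0$.

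\medskip\noindent\textbf{Step 2: the contribution of one face.}
By \eqref{eq:stokes}, there are constants $\kappa_F$ such that for all $\phi\in\Sch(\Omega)$,
\begin{equation}\label{eq:sing}
\partial_\xi^cE_\#\phi=\sum_{F\text{ leading}}\kappa_F\,\mu_F[\phi]+(\text{an integrable function}).
\end{equation}
We compute $\kappa_F$ for $F=F_\sigma$. Take $\phi$ supported in a small ball about a point of $F\cap\Omega$, with $\int_F\phi\ne0$. No other face of codimension $c$ meets this ball. Take the Fourier transform of \eqref{eq:sing} at $\tau\xi$. The Riemann--Lebesgue lemma and \eqref{eq:sep} give
\[
\kappa_F\int_F\phi=\lim_{\tau\to\infty}(i\tau)^c\int\phi(x)\prod_{v\in Z}e^{-i\tau(\omega_v\varrho(u_v)-\pi_vu_v)}\dd x .
\]
Use $u=u_Z$ and orthonormal coordinates along $F$ as variables, and integrate out the latter. By Lemma \ref{lem:local}, the Jacobian is the same constant $J_F$ on all $2^c$ orthants. The integral becomes
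\[
\frac1{J_F}\int_{\R^Z}\Phi(u)\prod_{v\in Z}e^{-i\tau(\omega_v\varrho(u_v)-\pi_vu_v)}\dd u,
\]
where $\Phi$ is continuous, compactly supported and smooth on each closed orthant, and $\Phi(0)=\int_F\phi$.

On each orthant the phase is linear, with nonzero slopes by \eqref{eq:Z}. Integrate by parts once in each variable. By the Riemann--Lebesgue lemma, all terms except the boundary term at the origin are $o(\tau^{-c})$. In that term, the half-line $u_v>0$ contributes the factor $1/(i\tau(\omega_v-\pi_v))$, and the half-line $u_v<0$ contributes $1/(i\tau(\pi_v-\alpha\omega_v))$. The sum over the orthants factorizes:
\begin{equation}\label{eq:kappa}
\kappa_F=\frac1{J_F}\prod_{v\in Z}\Big(\frac1{\omega_v-\pi_v}+\frac1{\pi_v-\alpha\omega_v}\Big)
=\frac1{J_F}\prod_{v\in Z}\frac{(1-\alpha)\omega_v}{(\omega_v-\pi_v)(\pi_v-\alpha\omega_v)}.
\end{equation}

\medskip\noindent\textbf{Step 3: different faces do not cancel.}
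Put $\phi=p$ in \eqref{eq:sing} and restrict to $H$. The integrable term disappears. So does every face that is not mapped into $H$, because the preimage of $H$ is a null subset of that face.

Let $F_{\sigma'}$ be a leading face that is mapped into $H$. By Step 1 its image spans $H$, so its multiplier $\pi'$ can be normalized to have $\xi'=\xi$ and $\pi'\cdot b=\pi\cdot b$. Then $\pi'=\pi$ by (G3), and $Z_{\sigma'}=Z$ by \eqref{eq:Z}. The product in \eqref{eq:kappa} is therefore the same for all these faces. This proves \eqref{eq:jump}. The measures in the sum are positive and nonzero because $p>0$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
By (G1) and (G4), the face containing $x$ is critical exactly when there is a bottleneck at $x$. Let layer $\ell$ be a bottleneck of width $m$ at $x\in\Omega$. Call a neuron of $Z$ relevant if it lies after layer $\ell$, or if it lies in layer $\ell$ and $\alpha>0$. For either activation, the bottleneck inequality says that at least $m-k+1$ neurons are relevant. So the face has codimension at least $(m-k+1)_+$.

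Conversely, keep $(m-k+1)_+$ relevant neurons at zero and make the other neurons of $Z$ negative. By Lemma \ref{lem:local}, this pattern occurs in $\Omega$. Layer $\ell$ still has width $m$ and is still a bottleneck. We obtain a critical face of codimension $(m-k+1)_+$. Minimizing over bottlenecks proves the lemma.
\end{proof}

\section{Rough Data}\label{app:rough}
\begin{proof}[Proof of Theorem \ref{thm:avg}]
Write $Tf=E_\#(\chi f)$. We have $|\widehat{S_\#f}(M\zeta)|=|\widehat f(\zeta)|$ and $|\det M|\asymp1$. For $\zeta\ne0$, the coordinates of $M\zeta$ are independent with densities bounded by $C/|\zeta|$, and $|M\zeta|\le2|\zeta|$. Hence every function $\Psi\ge0$ satisfies
\begin{equation}\label{eq:spread}
\mathbb E\,\Psi(M\zeta)\lesssim|\zeta|^{-d}\int_{|\eta|\le2|\zeta|}\Psi(\eta)\dd\eta .
\end{equation}

\noindent\textbf{The Sobolev bound.}
Put $\Psi(\eta)=\|Te_\eta\|_{H^t}^2$, which is locally bounded by the proof of Lemma \ref{lem:reg}. Let $f_y$ be the translate of $f$ by $y$. For fixed $\xi$, the Fourier transform of $y\mapsto\widehat{Tf_y}(\xi)$ at $-\eta$ is $\widehat f(\eta)\,\widehat{Te_\eta}(\xi)$. Plancherel's theorem in $y$ gives
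\begin{equation}\label{eq:planch}
\int\|Tf_y\|_{H^t}^2\dd y=(2\pi)^{-d}\int|\widehat f(\eta)|^2\,\Psi(\eta)\dd\eta .
\end{equation}
First apply this to $\Lambda^d\varphi(\Lambda\,\cdot)$, where $\Lambda\ge1$ and $\varphi$ is a smooth probability density supported in the unit ball. Its Fourier transform has modulus at least $\cos1$ for $|\eta|\le\Lambda$. Only a bounded set of $y$ contributes to the left side, so \eqref{eq:bump} yields
\[
\int_{|\eta|\le\Lambda}\Psi(\eta)\dd\eta\lesssim\Lambda^{k+2t}.
\]
With \eqref{eq:spread} and local boundedness, this gives $\mathbb E\,\Psi(M\zeta)\lesssim\langle\zeta\rangle^{2t+k-d}$.

Now apply \eqref{eq:planch} to $(M^{-\top})_\#f$ and substitute $\eta=M\zeta$. Since $y$ has a bounded density,
\[
\mathbb E\,\|T(S_\#f)\|_{H^t}^2\lesssim\int|\widehat f(\zeta)|^2\,\mathbb E\,\Psi(M\zeta)\dd\zeta\lesssim\|f\|_{H^{t-(d-k)/2}}^2 .
\]

\noindent\textbf{The H\"older bound.}
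Let $j\le\lceil\beta\rceil\le c-1$. By \eqref{eq:stokes}, a derivative of $Te_\eta$ of order $j$ is a sum of terms $\mu_F[P_F(\chi e_\eta)]$. Here $F$ is noncritical of some codimension $m\le j$, and $P_F$ has order $j-m$. By \eqref{eq:fiber}, the density of such a term is an integral over a polyhedron of dimension $\nu=d-m-k$. The normals defining this polyhedron do not depend on $z$. Lemma \ref{lem:osc} therefore bounds the density, uniformly in $z$, by a finite sum of terms
\[
C\langle\eta\rangle^{j-m}\prod_{l=1}^\nu\langle a_l\cdot\eta\rangle^{-1},\qquad a_1,\dots,a_\nu\text{ orthonormal}.
\]
For $\Lambda\ge2$, the integral of such a term over $|\eta|\le\Lambda$ is at most a constant times $\Lambda^{j-m+d-\nu}\log^d\Lambda=\Lambda^{j+k}\log^d\Lambda$. Put $\Psi_1(\eta)=\|Te_\eta\|_{\Hol^\beta}$, which is locally bounded. The interpolation inequality $\|\psi\|_{\Hol^\beta}\lesssim\sum_{j\le\lceil\beta\rceil}\Lambda^{\beta-j}\|\nabla^j\psi\|_\infty$ gives
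\[
\int_{|\eta|\le\Lambda}\Psi_1(\eta)\dd\eta\lesssim\Lambda^{\beta+k}\log^d\Lambda .
\]
Fourier inversion gives $\|Tf\|_{\Hol^\beta}\lesssim\int|\widehat f|\,\Psi_1$ for Gaussian mollifications of $f$. The bound passes to $f$ itself, because the H\"older norm is lower semicontinuous under weak convergence. By \eqref{eq:spread},
\[
\mathbb E\,\|T(S_\#f)\|_{\Hol^\beta}\lesssim\int|\widehat f(\zeta)|\,\langle\zeta\rangle^{\beta+k-d}\log^d(2+|\zeta|)\dd\zeta .
\]
Since $2(\beta+k-d-s)<-d$, the Cauchy--Schwarz inequality gives \eqref{eq:avgH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $r=r_0n^{-1/(2s+d)}$, where $r_0$ is a small constant. The claimed rate is of order $r^{2s+d-k}\asymp r^{-k}/n$.

\medskip\noindent\textbf{Upper bound.}
Choose $\varphi\in C_c^\infty$ with integral one and enough vanishing moments that $|1-\widehat\varphi(\zeta)|\lesssim|\zeta|^{s+(d-k)/2}$. Put $\varphi_r=r^{-d}\varphi(\cdot/r)$. With $p_n$ the empirical measure, define
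\[
\widehat q=(E\circ S)_\#(p_n*\varphi_r).
\]
For small $\epsilon_0$ and $r_0$, one cutoff $\chi\in C_c^\infty(\Omega)$ equals one on the images under $S$ of all the supports involved. By \eqref{eq:avgS} with $t=0$, the squared bias, averaged over $S$, is at most a constant times
\[
\|p-p*\varphi_r\|^2_{H^{-(d-k)/2}}\lesssim r^{2s+d-k}.
\]
By \eqref{eq:bump}, the variance given $S$ is at most $n^{-1}\sup_{x\in\supp p}\|(E\circ S)_\#\varphi_r(\cdot-x)\|_{L^2}^2\lesssim r^{-k}/n$.

\medskip\noindent\textbf{Lower bound.}
We use Assouad's construction \cite{tsy}. Fix a smooth $p_0\in\mathcal P_s$ with $\|p_0\|_{H^s}\le R/2$, and a ball on which $p_0$ is bounded below. Let $\psi\ne0$ be smooth, radial, of mean zero and supported in the unit ball. Place $N\asymp r^{-d}$ bumps $\psi_j=\psi((\cdot-x_j)/r)$ with disjoint supports in the chosen ball, and put
\[
p_\varepsilon=p_0+\delta r^s\sum_{j=1}^N\varepsilon_j\psi_j,\qquad\varepsilon\in\{-1,1\}^N.
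\]
Interpolation between integer orders gives $\|\sum_j\varepsilon_j\psi_j\|_{H^s}\lesssim r^{-s}$. So $p_\varepsilon\in\mathcal P_s$ for a small constant $\delta$.

Draw $\varepsilon$ uniformly. Each factor of the likelihood involves at most one sign, so the signs are independent given the sample. Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of order at most $n\delta^2r^{2s+d}\lesssim\delta^2$. For small $\delta$, every guess of $\varepsilon_j$ is thus wrong with probability at least $\frac14$, and the expected posterior variance of $\varepsilon_j$ is at least $\frac14$. Since $S$ is independent of the signs and the sample, the Bayes risk is at least
\[
\tfrac14\delta^2r^{2s}\sum_j\mathbb E\,\|(E\circ S)_\#\psi_j\|_{L^2}^2 .
\]
All but $O(r^{1-d})$ bumps are supported in an open face of $E\circ S$. On such a face the linear part $B$ has rank $k$ and bounded norm. As $\widehat\psi$ is radial and nonzero, Plancherel's theorem gives
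\[
\|(E\circ S)_\#\psi_j\|_{L^2}^2=C_\psi\, r^{2d-k}\det(BB^\top)^{-1/2},\qquad C_\psi>0.
\]
The Bayes risk is therefore at least a constant times $r^{2s+d-k}$.
\end{proof}

\section{Lossless Compression}\label{app:lossless}
\begin{proof}[Proof of Theorem \ref{thm:lossless}]
The exceptional sets below are Boolean combinations of projections of Borel sets, so they are Lebesgue measurable.

Vary $b_Z$ as in the proof of (G1). By Sard's theorem, for almost every $\theta$, zero is a regular value of $g_Z|_{\mathcal M}$ for every pattern. Suppose that $\mathcal M$ does not lie in one face. Since $\mathcal M$ is connected, some neuron vanishes at a point of it. Near that point $g_Z|_{\mathcal M}$ is an open map, and by Lemma \ref{lem:local} so is $u_Z|_{\mathcal M}$. Hence $\mathcal M$ meets a face $F_\sigma$ with $Z=\{v\}$, say $v\in V_\ell$.

Let $o\in\R^{V_{\ell+1}}$ be the vector of outgoing weights of $v$. Let $A$ be the linear part of the map from the pre-activations of layer $\ell+1$ to the output in the linearized network. Near any $x\in F_\sigma\cap\mathcal M$,
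\[
E=E^\sigma+\varrho(g_v)\,Ao .
\]
Let $B$ and $\gamma^\top\ne0$ be the differentials of $E^\sigma$ and $g_v$ on $T_x\mathcal M$, in an orthonormal basis. The two one-sided Jacobians of $E|_{\mathcal M}$ at $x$ are
\[
J_\lambda=\det(B+\lambda Ao\,\gamma^\top)=\det B+\lambda\,\gamma^\top\operatorname{adj}(B)Ao,\qquad\lambda\in\{1,\alpha\}.
\]
Suppose that $E|_{\mathcal M}$ is injective and $q$ is continuous on its image. The area formula gives $(q\circ E)\,|J|=p$ almost everywhere on $\mathcal M$, where $J$ is the Jacobian of $E|_{\mathcal M}$. Taking limits from both sides, we get
\begin{equation}\label{eq:match}
|J_1|=|J_\alpha|\ne0\quad\text{and}\quad\gamma\ne0\qquad\text{at every point of }F_\sigma\cap\mathcal M\ne\emptyset .
\end{equation}

It remains to show that \eqref{eq:match} holds only on a null set of parameters, for each such $\sigma$. Fix all parameters except $o$. This fixes $F_\sigma$ and $A$, so we may fix one point $x$, and with it $B$ and $\gamma$. If $\det B=0$, then $J_\alpha=\alpha J_1$ and \eqref{eq:match} fails. If $\det B\ne0$, then $A$ is onto, because $B$ factors through $A$. The linear function $o\mapsto\gamma^\top\operatorname{adj}(B)Ao$ is then nonzero. Condition \eqref{eq:match} forces it to equal $0$ or $-2\det B/(1+\alpha)$. So $o$ lies in one of two hyperplanes, and Fubini's theorem finishes the proof.
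\end{proof}

\section{Main Result}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:width}, we may use $c=(w-k+1)_+$.

\medskip\noindent\textbf{Part (i).}
If $w<k$, then an open critical face meets $\Omega$, and $q$ gives positive mass to a hyperplane. If $w\ge k$, Lemma \ref{lem:reg} gives boundedness and both ``if'' statements. This settles the case $w=\infty$.

Let $k\le w<\infty$. Take $\xi$ and $H$ from Theorem \ref{thm:jump}, and put $f=\partial_\xi^{c-1}q$. For $\psi\in C_c^\infty(\xi^\perp)$, define
\[
f_1(\tau)=\int_{\xi^\perp}\psi(z)f(z+\tau\xi)\dd z,
\]
with $f_1(\tau)=f(\tau\xi)$ if $k=1$. The derivative of $f_1$ is a finite measure. By \eqref{eq:jump}, it has an atom at $\pi\cdot b$ for a suitable $\psi$. So $f_1$ has different one-sided limits there. It is therefore not continuous, and it is not in $H^{1/2}(\R)$, since $\iint|f_1(\tau)-f_1(\tau')|^2|\tau-\tau'|^{-2}\dd\tau\dd\tau'=\infty$. Either property would pass from $f$ to $f_1$. Hence $q\notin\Hol^\beta$ for $\beta>c-1$, and $q\notin H^{c-1/2}$.

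\medskip\noindent\textbf{Part (ii).}
It suffices to treat the rational indices and $t=s+(d-k)/2$, so we may fix one index. We give the argument for $t$. The argument for $\beta$ is the same, with \eqref{eq:avgH} in place of \eqref{eq:avgS}.

Let $\mathcal B$ be the measurable set of $\theta$ with $c(\theta,\Omega)>t+\frac12$ and $(E_\theta)_\#p\notin H^t$. Write $E_\theta\circ S=E_{\theta S}$. For each $S$, the map $\theta\mapsto\theta S$ is a linear bijection, and $c(\theta S,\Omega)=c(\theta,S\Omega)$. Choose a bounded open convex set $\Omega'\supset\supp p$ with closure in $\Omega$, and $\chi\in C_c^\infty(\Omega')$ equal to one near $\supp p$. For small $\epsilon_0$, we always have $\Omega'\subset S\Omega$ and $\chi=1$ on $S(\supp p)$.

Fix any $\theta$. If $\theta S\in\mathcal B$ for some value of $S$, then $c(\theta,\Omega')>t+\frac12$. In that case \eqref{eq:avgS}, applied on $\Omega'$, shows that $(E_{\theta S})_\#p\in H^t$ almost surely. Thus $\mathbb P(\theta S\in\mathcal B)=0$ for every $\theta$. By Fubini's theorem, the set $\{\theta:\theta S\in\mathcal B\}$ is null for some $S$. Hence $\mathcal B$ is null.

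\medskip\noindent\textbf{Part (iii).}
Put $\gamma=s+d/2+\epsilon>0$ and fix $x_0\in\Omega$. Let $G$ be the Bessel kernel centered at $x_0$, with $\widehat G(\eta)=e^{-i\eta\cdot x_0}\langle\eta\rangle^{-\gamma}$. It is positive and integrable, and outside any neighborhood of $x_0$ it agrees with a Schwartz function. Let $p$ be proportional to $\chi G$, where $0\le\chi\in C_c^\infty(\Omega)$ equals one near $x_0$. Then $p\in H^s$.

For almost every $\theta$, the point $x_0$ lies in an open face $F_\sigma$. We may assume $w\ge k$, so the linear part $B$ of $E^\sigma$ has rank $k$. Take $\chi_1\in C_c^\infty(F_\sigma\cap\Omega)$ equal to one near $x_0$. Then
\[
E_\#(\chi G)=E^\sigma_\#G-E^\sigma_\#((1-\chi_1)G)+E_\#((\chi-\chi_1)G).
\]
The second term is a Schwartz function. By Lemma \ref{lem:reg}, the third lies in $\Hol^\beta$ for $\beta\le w-k$ and in $H^t$ for $t<w-k+\frac12$.

After a translation, the first term has Fourier transform $\langle B^\top\xi\rangle^{-\gamma}$. So it is not in $H^t$ for $t\ge\gamma-k/2$. Let $\psi\ge0$ be a nonzero smooth function supported in an annulus. Then $\int\langle B^\top\xi\rangle^{-\gamma}\psi(\xi/\Lambda)\dd\xi\asymp\Lambda^{k-\gamma}$. Membership in $\Hol^\beta$ would make this $O(\Lambda^{-\beta})$, by Taylor's formula and the vanishing moments of $\widehat\psi$. So the first term is not in $\Hol^\beta$ for $\beta>\gamma-k$.
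\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arch}]
(a) For almost every $\theta$, all weight matrices have full row rank. If $\alpha=0$, the whole first layer is inactive on a nonempty open set, which gives an atom. If $\alpha>0$, every layer is onto, so all of $V_L$ vanishes at some point. Layer $L$ is a bottleneck there. It is also a narrowest layer among $V_0,\dots,V_L$, so $w=n_L$.

(b) Almost surely, the $n_1$ hyperplanes cut $\R^d$ into $\sum_{i\le d}\binom{n_1}i$ regions. The law of the parameters is invariant under changing the sign of any neuron. So each pattern in $\{+,-\}^{n_1}$ occurs with probability $P=\mathbb P(\mathrm{Bin}(n_1,\frac12)\le d)$. If $\rho<2$, then $P\to1$, and the all-negative pattern gives an atom.

If $\rho>2$, then $P$ is exponentially small in $d$, and only $e^{o(d)}$ of these patterns have fewer than $k$ plus signs. With probability tending to one none of them occurs. By Lemma \ref{lem:local}, we then have $a_1\ge k$ everywhere, so layer $1$ is never a bottleneck. Layer $0$ is a bottleneck at every vertex of the arrangement. Hence $w=d$.

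(c) Condition on the first $L-1$ hidden layers, and let $m$ be the stated minimum. By the uniform law of large numbers for half-spaces, $a_L(x)/n_L\to\frac12$ uniformly in $x$. So $w\ge m$ with probability tending to one. If $m<k$, a layer attaining $m$ is a bottleneck, and we are done.

Let $m\ge k$. By Lemma \ref{lem:local}, the minimum is attained on an open set $U$ on which the first $L-1$ hidden layers have a constant pattern without zeros. On $U$, the map to layer $L-1$ is affine, and its linear part is a product of Gaussian matrices of sizes $a_\ell\times a_{\ell-1}$. There are finitely many patterns, so almost surely it has rank $m$. A given group of $m-k+1\le m$ neurons of layer $L$ therefore has a common zero in $U$ for a nonempty open set of their parameters. Disjoint groups are independent, so some group has such a zero with probability tending to one. At that point the layer attaining $m$ is a bottleneck, and $w\le m$.
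\end{proof}

\section{An Auxiliary Lemma}\label{app:aux}
The following is a form of the standard decay estimate for Fourier transforms of polyhedra.

\begin{lemma}\label{lem:osc}
Fix a ball in $\R^d$ and a finite family $\mathcal U$ of linear subspaces. For each $U\in\mathcal U$ and $0\le j\le\dim U$, there is a finite set $\mathcal A_j(U)$ of orthonormal $j$-tuples in $U$ with the following property. Let $P$ be a convex polyhedron with direction space $U$, all of whose faces have direction spaces in $\mathcal U$. Let $\phi$ be smooth and supported in the ball. Then, uniformly in $P$, $\phi$ and $\eta$,
\[
\Big|\int_P\phi\,e_\eta\Big|\lesssim\|\phi\|_{C^j}\sum_{(a_1,\dots,a_j)\in\mathcal A_j(U)}\ \prod_{l=1}^j\langle a_l\cdot\eta\rangle^{-1}.
\]
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is a volume bound. For $j\ge1$, let $\eta_U$ be the projection of $\eta$ to $U$, and choose a unit vector $a\in U$ with $\eta_U=|\eta_U|a$. The divergence theorem, applied to $\partial_a(\phi e_\eta)$, gives
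\[
\langle\eta_U\rangle\Big|\int_P\phi\,e_\eta\Big|\le\Big|\int_P\phi\,e_\eta\Big|+\Big|\int_P(\partial_a\phi)\,e_\eta\Big|+\sum_{P'}\Big|\int_{P'}\phi\,e_\eta\Big|.
\]
Here $P'$ runs over the facets of $P$, of which there are at most $2|\mathcal U|$. Apply the case $j-1$ to each term on the right. Only finitely many orthonormal $(j-1)$-tuples in $U$ can arise. Complete each of them by a fixed unit vector $a_j\in U$ orthogonal to it. Since $\langle a_j\cdot\eta\rangle\le\langle\eta_U\rangle$, the claim follows.
\end{proof}

\end{document}
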